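# Fault-tolerant uploading of scale-invariant quantum matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fault-tolerant quantum computer that reads a state from an experiment receives it with one layer of noise, and this layer alone can make learning exponentially expensive. We show when the layer can be removed for scale-invariant matter. Let $m$ long-wavelength qudits, in an arbitrary unknown state, be carried by $n$ sites in $d$ dimensions through a known, exact, quasi-local renormalization map. Let $\Delta$ be the scaling dimension that governs how much a local region reveals about them. If $\Delta>d/2$, any known independent noise below a constant threshold can be decoded with error $O(n(m/n)^{2\Delta/d-\eta})$, for every $\eta>0$. For scale-invariant MERA tensor networks under depolarizing noise, the decoder has linear size, the exponent is optimal, and no threshold exists if $\Delta<d/2$. We verify the hypothesis for explicit gapless spin chains. Their lowest $n^{1/2-\eta}$ modes can be recovered in polynomial time with vanishing error, and the exponent $1/2$ is optimal. This holds for the critical Ising chain under weak parity-preserving noise, and for critical cluster chains of large constant range under any weak single-qubit noise, again assumed known.

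## I. Introduction

Joint measurements on a few copies of a state can replace exponentially many single-copy experiments [3]. Such advantages are fragile: one layer of depolarizing noise makes two-copy purity testing exponentially costly [2].

Kannan, Putterman and Cotler [1] showed that a learner can confine the damage to one such layer by *uploading* each physical qubit into a code. The remaining layer still puts an extensive number of errors on every copy, and their uploaded estimator of $\operatorname{tr}\rho^3$ uses exponentially many samples. They ask whether protection already present in a physical system, such as a hierarchical tensor-network structure, can be combined with uploading.

We answer this question for scale-invariant hierarchies, the standard model of quantum critical matter. These states need have no energy gap, no local stabilizers and no exactly correctable region. Nevertheless, the input noise can shrink under coarse-graining. A block of side $L$ contains $L^d$ possible faults, and each reveals information of order $L^{-2\Delta}$ about the physics at scale $L$. This suggests that a noise rate $p$ flows to $pL^{d-2\Delta}$.

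Sang, Hsieh and Zou [4] proposed the resulting criterion, $\Delta>1/2$, for one-dimensional conformal field theories under dephasing. They supported it by scaling arguments and numerics, and obtained $\Omega(\log\log n)$ protected qubits.

We prove the criterion in every dimension for states with an exact renormalization map. We also construct an efficient decoder and find the optimal number of protected qubits, which is a power of $n$. The results apply to the true low-energy eigenstates of the critical Ising chain.

## II. Uploading Through the Renormalization Group

### A. A threshold theorem

A *layer* expands each site into a block of $b^d$ sites and then applies a quasi-local unitary. Repeating it $T$ times gives an isometry $V_T$ from $m$ coarse qudits to $n$ physical ones. If the unitary is a finite-depth circuit, the network is a scale-invariant MERA [5].

The experiment supplies $V_T\sigma V_T^\dagger$. The layer is known, while $\sigma$ is arbitrary and may be entangled with a reference. The task is to recover $\sigma$ from one noisy copy. The layer has *dimension* $\Delta$ if the state of a small region depends on the input $t$ levels above it only to order $b^{-\Delta t}$ in Bures distance, in mean square over positions (Definition 3).

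**Theorem 1 (Threshold for scale-invariant matter, informal).** *Suppose a known layer has dimension at least $\Delta>d/2$. For any known product noise of strength $p$ below a constant threshold, and any $\eta>0$, the state $\sigma$ can be recovered with infidelity*
$$O\big(p\,n\,(m/n)^{2\Delta/d-\eta}\big).$$
*The decoder uses each layer a constant number of times, together with $O(n)$ gates of bounded size.*

The decoder undoes several layers and inspects the ancillas that split off. The first excited ancilla locates a fault, which is then treated as an erasure. Residual errors from distant faults add incoherently, and this produces the factor $2$ in the exponent. The one part of the noise that would add coherently is Hamiltonian, and a counterterm cancels it at each scale.

### B. Sharpness

**Theorem 2 (Optimality, informal).** *Every scale-invariant MERA has a well-defined dimension $\Delta\in[0,\infty]$. Fix any depolarizing rate $p>0$, and let $m$ exceed a constant. If $d/2<\Delta<\infty$, every decoder has infidelity $\Omega(\min\{1,n(m/n)^{2\Delta/d}\})$. If $\Delta<d/2$, the optimal infidelity does not tend to zero as $T\to\infty$.*

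For $d/2<\Delta<\infty$ and weak noise, a network with $m=n^\alpha$ can therefore be uploaded with vanishing error if $\alpha<1-d/(2\Delta)$. It cannot if $\alpha>1-d/(2\Delta)$.

## III. Speedups for Critical Experiments

### A. Gapless spin chains

On a ring of $\nu n$ qubits, with $n$ a power of two, consider
$$H_\nu=-\sum_i\big(Z_i+X_iZ_{i+1}\cdots Z_{i+\nu-1}X_{i+\nu}\big).$$
For $\nu=1$ this is the critical Ising chain. For general $\nu$ it is a critical cluster chain with $\nu$ species of massless fermions [6]. Let $\mathcal C_\kappa$ be the space of states with no quasiparticle at momentum $|\xi|>\kappa$. It holds $\Theta(\kappa n)$ qubits.

**Theorem 3 (Critical chains, informal).** *Below a constant threshold, any state in $\mathcal C_\kappa$ can be recovered from known product noise in polynomial time, with infidelity $O(pn\kappa^{2-\eta})$. This holds for every $\nu$ if the noise preserves the parity $\prod_iZ_i$. For $\nu$ above an absolute constant, it holds for arbitrary single-qubit noise. Under dephasing or depolarizing noise, every decoder has infidelity $\Omega(\min\{1,pn\kappa^2\})$.*

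### B. Multi-copy learning

We use the arbitrary-input threshold theorem of [1]; see also [7]. Suppose the circuit noise has a sufficiently small rate $p$ and is independent across input gadgets. Then any circuit can be run to arbitrary accuracy, with polylogarithmic overhead, on $(\bigotimes_i\mathcal N_i)(\rho)$, where $\|\mathcal N_i-\mathrm{id}\|_\diamond=O(p)$.

**Corollary 1.** *Assume this noise model, with known channels $\mathcal N_i$ and a sufficiently small constant $p$. Fix $0<\eta<1/2$ and a sufficiently large constant $\nu$, and set $\kappa=n^{-1/2-\eta}$. For unknown $\rho$ supported on $\mathcal C_\kappa$, a noisy quantum computer estimates $\operatorname{tr}\rho^2$ and $\operatorname{tr}\rho^3$ to constant accuracy from $O(1)$ copies in polynomial time. Any adaptive single-copy protocol needs $\exp(\Omega(n^{1/2-\eta}))$ copies, even without noise.*

*Proof.* Upload each copy and run the decoder fault-tolerantly. The infidelity is $O(n^{-\eta})$, so the usual swap and cycle tests succeed. For the lower bound, restrict to a subspace of $m'=\Theta(\kappa n)$ qubits. Distinguishing a random pure state from the maximally mixed state there takes $\Omega(2^{m'/2})$ single-copy measurements [3]. ∎

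## IV. Discussion

The noise left over by uploading can be irrelevant in the renormalization-group sense. When it is, a fault-tolerant computer gains almost perfect access to polynomially many collective modes of a gapless system, although a constant fraction of the system's qubits is corrupted.

The results have limits. The layer and the noise must be known, and the state must lie in the range of $V_T$. We construct exact layers for free-fermion chains, but not for interacting conformal field theories. At $\Delta=d/2$ we show only that the error cannot decay exponentially in $T$. We have not optimized the threshold or the required value of $\nu$.

---

# Supplemental Material

## S1. Related Work

**Noisy quantum learning.** Ref. [2] restores a two-copy advantage for an exact holographic code under erasures. Ref. [8] obtains noise-robust advantages from engineered classical codes in hidden bases. Here the errors are unheralded, the protection is approximate, and the states include low-energy states of translation-invariant gapless chains.

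**Renormalization and error correction.** The closest work is [4]. Its criterion parallels the Harris criterion [9] and the Kesten–Stigum bound [10], whose second-moment method we adapt in Section S4. Refs. [11, 12] treat MERA as an approximate code against local erasures. Renormalization decoders and noisy trees appear in [13, 14]. Recent rigorous stability results cover classical and commuting-Pauli Gibbs states, LDPC stabilizer states and non-Abelian codes [15–17].

**Techniques.** Replacing decoded noise by effective noise one level up is the level-reduction idea of [18]. Lemma 2 is a form of the information–disturbance duality [19, 20]. Quasi-local layers were advocated in [21]. The layer in Section S5 follows the wavelet constructions of [22, 23], and quasi-local free-fermion layers also appear in [24].

## S2. Preliminaries

### A. Layers and their dimension

Fix $d\ge1$, $b,q\ge2$ and $\gamma\in(0,1)$. Level $j\in\{0,\dots,T\}$ is a torus of side $Mb^{T-j}$ with a $q$-dimensional qudit on each site. Thus $m=M^d$ and $n=mb^{dT}$. We write $B(x,r)$ for a sup-norm ball and $x^{(t)}=\lfloor x/b^t\rfloor$ for the $t$-th ancestor of $x$.

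Each qudit has a parity $\Theta$, a Hermitian unitary. An operator is *even* if it commutes with the product of all parities. The choice $\Theta=1$ imposes no symmetry.

Auxiliary systems, meaning ancillas and environments, are attached to sites. They carry no parity and start in a product state $|0\rangle$. On passing to a coarser level they are reattached to the ancestor site. Constants $C,c$ depend only on the layer and on any displayed subscripts.

**Definition 1.** An *interaction of strength $\epsilon$ and length $\ell\ge1$* is a sum $G(\tau)=\sum_{x,r\ge0}g_{x,r}(\tau)$, piecewise continuous in $\tau\in[0,1]$. Each term is even, Hermitian and supported on $B(x,r)$, with $\|g_{x,r}\|\le\epsilon e^{-(r/\ell)^\gamma}$. It generates a unitary through $i\dot N=GN$ and $N(0)=1$. An *$(\epsilon,\ell)$-noise* applies such an $N(1)$ and discards the auxiliary systems.

**Definition 2.** A *layer* is an isometry $W=U\,J^{\otimes}(\,\cdot\otimes|0\rangle)$ from one level to the next finer one.

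- The unitary $J$ maps a qudit and one ancilla to a block of $b^d$ qudits, and carries $\Theta\otimes1$ to the parity of the block.
- The unitary $U$ is generated by a $b\mathbb Z^d$-periodic interaction of constant strength and length. Its terms of radius less than a quarter of the side do not depend on the size of the torus.

The layer is a *MERA* if $\Theta=1$ and $U$ is a fixed finite-depth circuit of finite-range gates.

Let $V_t$ be the product of $t$ layers. Let $D_t$ be the unitary that undoes them, so $D_tV_t=1\otimes|0\rangle$. For a set $Y$ of level-$t$ sites, $D_t^Y$ keeps only the interaction terms supported on descendants of $Y$.

The *error* of a decoder is one minus the entanglement fidelity of encoding, noise and decoding, for the worst input.

For unital completely positive maps with a common domain and target, let $d_{\rm B}(\Phi,\Psi)$ be the least operator-norm distance between Stinespring isometries in a common representation. By [19], this is a metric, and
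$$d_{\rm B}^2\le\|\Phi-\Psi\|_{\rm cb}\le2d_{\rm B}.\tag{S1}$$
We identify a state $\omega$ with the constant map $O\mapsto\omega(O)1$.

**Definition 3.** Let $\Phi_{t,X}(O)=V_t^\dagger OV_t$ for even $O$ on $X$. Define
$$\beta_t(X)=\limsup_{M\to\infty}\,\min_\omega d_{\rm B}(\Phi_{t,X},\omega),\qquad \Lambda_t(R)=\sum_{x:\,x^{(t)}=0}\beta_t(B(x,R))^2 .$$
The layer has *dimension at least $\Delta$* if $\Lambda_t(R)\le CR^C\,b^{(d-2\Delta)t}$ for all $t\ge0$ and $R\ge1$.

Note that $\beta_t(X)\le2$ and that $\beta_t(X)$ is nondecreasing in $X$.

### B. Locality

We use the following form of the Lieb–Robinson bound. Let $G$ have length $\ell$ and strength $\epsilon\le C$, and let $O$ be supported on $X$. Let $N'$ be generated by any subset of the terms that includes all those supported within distance $s$ of $X$. Then
$$\|NON^\dagger-N'ON'^\dagger\|\le C_\ell\,\epsilon\,|X|\,e^{-(s/3\ell)^\gamma}\|O\|,\tag{S2}$$
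and likewise for the inverse evolutions. This follows from [25, Theorems 3.1 and 3.4] with $F(r)=e^{-(r/3\ell)^\gamma}(1+r)^{-d-1}$. The constants do not depend on the on-site dimensions.

**Lemma 1.**

*(a) If $G_1,G_2$ have strength $\epsilon\le1$ and length $\ell$, then $N_1(\tau)N_2(\tau)$ is generated by $G_1+G_2$ plus an interaction of strength $C_\ell\epsilon^2$ and length $3\ell$.*

*(b) If $O$ is supported on $B(x,r)$ and $Y\supseteq B(x^{(t)},rb^{-t}+s+2)$, then*
$$\|D_tOD_t^\dagger-D_t^YOD_t^{Y\dagger}\|\le Ct(r+s+2)^de^{-(s/C)^\gamma}\|O\|.$$

*(c) Conjugation by $D_t$ takes strength $\epsilon$ and length $\ell$ to strength $b^{dt}\operatorname{poly}(\ell,t)\,\epsilon$ and length $C_0(\ell b^{-t}+1)$.*

*Proof.* (a) The generator is $G_1+N_1G_2N_1^\dagger$. For a term $g=g_{x,r}$ of $G_2$, telescope $N_1gN_1^\dagger-g$ over the truncation distance $s$. By (S2), the piece on $B(x,r+s)$ has norm at most $C_\ell\epsilon^2(1+r)^de^{-(r/\ell)^\gamma-(s/3\ell)^\gamma}$. Sum at fixed $r+s$, using $(r+s)^\gamma\le r^\gamma+s^\gamma$.

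(b) In each layer, keep only the terms within distance $s$ of the current support. The radii satisfy $r_{i+1}\le(r_i+s)/b+1$, so $r_i\le rb^{-i}+s+2$. By (S2), both operators in the statement are close to the result.

(c) Telescope (b) over $s$ for each term. Half of each exponent controls the sums over $r$ and $s$, and the other half gives the new length. Each coarse site has $b^{dt}$ descendants. ∎

### C. Correcting a located error

For a linear map $A$ from the qudits to the qudits and auxiliary systems, set
$$[A]=A-1\otimes\overline{\operatorname{tr}}A,$$
where $\overline{\operatorname{tr}}$ is the normalized trace over the qudits. This is the part of $A$ that acts nontrivially on the data. We have $\|[A]\|\le2\|A\|$, and $[1\otimes\phi]=0$ for every auxiliary vector $\phi$.

**Lemma 2.** *Let $\mathcal A$ be a unital $*$-algebra of even operators on qudits $\mathcal H$ and ancillas $\mathcal K$. Suppose the map $E\mapsto\langle0|E|0\rangle$ on $\mathcal A$ is within $\beta$ of a state $\omega$ in $d_{\rm B}$. Then there is an even unitary $\mathsf C$ on $\mathcal H\otimes\mathcal K$ and a fresh register such that*
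$$\big\|[\mathsf CE|0\rangle]\big\|\le4\beta\|E\|$$
*for all $E\in\mathcal A\otimes B(\mathcal E)$, where $\mathcal E$ is any further auxiliary system.*

*Proof.* We work in each parity sector of $\mathcal H$ and take the direct sum. Let $v_1,v_0$ be dilations of the two maps with $\|v_1-v_0\|\le\beta$. Let $(\mathcal F,\pi,\Omega)$ be the GNS triple of $\omega$, which is the same in both sectors.

Uniqueness of minimal dilations gives intertwining partial isometries $S_1,S_0$ with $S_1(1\otimes|0\rangle)=v_1$ and $S_0v_0=1\otimes\Omega$. The contraction $S=S_0S_1$ satisfies $\|S|0\rangle-1\otimes\Omega\|\le\beta$, and
$$\|(1-S^\dagger S)^{1/2}|0\rangle\|=\|(1-S_0^\dagger S_0)(v_1-v_0)\|\le\beta .$$
The map $S\oplus(1-S^\dagger S)^{1/2}$ is an intertwining isometry into $\mathcal H\otimes(\mathcal F\oplus\mathcal K)$. It therefore sends $E|0\rangle$ to within $2\beta\|E\|$ of $1\otimes\pi(E)(\Omega\otimes|0\rangle_{\mathcal E})$. Extend it to a unitary using a fresh register. ∎

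## S3. Uploading Protocol

**Theorem 4.** *Let the layer have dimension at least $\Delta>d/2$. There is $p_*>0$ with the following property. Let $\eta>0$, and let $\mathcal N=\bigotimes_x\mathcal N_x$, where each $\mathcal N_x$ has even Kraus operators and $\|\mathcal N_x-\mathrm{id}\|_\diamond\le p\le p_*$. Then, for all $M$ and $T$, some decoder has error at most*
$$C_\eta\,p\,n\,(m/n)^{2\Delta/d-\eta}.$$
*It uses each layer or its inverse at most five times, together with $O_\eta(n)$ gates on $O_\eta(1)$ qudits each. Given the channels and circuits for the layers, a quantum computer finds these gates with high probability in time polynomial in $n$, $1/p$ and the circuit size.*

Put $\varrho=b^{d-2\Delta}<1$ and $\ell_*=2C_0$. The proof iterates the following step.

### A. One renormalization step

**Lemma 3.** *For each $\varrho_1\in(\varrho,1)$ there are constants $K,M_1$ and $\epsilon_*>0$ with the following property. Let $\mathcal N$ be an $(\epsilon,\ell_*)$-noise with $\epsilon\le\epsilon_*$, and let the level $K$ steps higher have side at least $M_1$. Then there is a decoder for $K$ layers such that encoding, $\mathcal N$ and decoding compose exactly to a $(\varrho_1^{K/2}\epsilon,\ell_*)$-noise.*

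*Proof.* Call the current level $0$, and let $G$ generate the noise. Take a large integer $k$ and set $R=\lceil k^{3/\gamma}\rceil$ and $M_1=100R$. We choose $\epsilon_*$ after $k$.

A *tail* is a quantity bounded by $e^{-k^2+O(k)}$. An interaction is *negligible* if it has length $\operatorname{poly}(k)$ and strength at most $\text{tail}\cdot\epsilon+C_k\epsilon^2$. Conjugation by $D_k$, or by a circuit of range $\operatorname{poly}(k)$, preserves negligibility.

For $r\le6R$, $s=R$ and $t\le k$, the bound in Lemma 1(b) and its square root are tails. Moreover, $D_t^Y$ does not depend on the torus when $Y$ has radius $8R$. By (S1), the numbers $\beta_t$ therefore control both the actual and the truncated maps, up to tails. Abbreviate $\beta_t(x)=\beta_t(B(x,9R))$.

**Step 1: the counterterm.** Let $H(\tau)=\langle0|G(\tau)|0\rangle$. Order the sites, and let $\mathbb E_X$ be the normalized partial trace over the qudits outside $X$. Define
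$$h_x=(\mathbb E_{\{y\ge x\}}-\mathbb E_{\{y>x\}})\,\mathbb E_{B(x,2R)}H .$$
A term of $H$ contributes to $h_x$ only if its ball contains $x$, so $\|h_x\|\le C\epsilon$. By telescoping, $\sum_xh_x$ reproduces each term of radius at most $R$ up to a scalar. A term of radius $r>R$ contributes to at most $(2r+1)^d$ of the $h_x$. Hence $H-\sum_xh_x$ is negligible, up to a scalar.

The decoder first applies gates $e^{i\hat h_x}$, arranged in $O(R^d)$ rounds with disjoint supports. Here $\hat h_x$ is any even Hermitian operator on $B(x,2R)$ with
$$\Big\|\hat h_x-\int_0^1h_x\,d\tau\Big\|\le e^{-k^2}\epsilon+C_k\epsilon^2.\tag{S3}$$
Time ordering and overlaps between gates contribute only at second order. This circuit is therefore generated by $-\sum_xh_x(\tau)$ plus a negligible interaction. By Lemma 1(a), the combined noise is generated by $\sum_xf_x$ plus a negligible interaction, where
$$f_x=\sum_{r\le R}\big(g_{x,r}-\langle0|g_{x,r}|0\rangle\big),\qquad\|f_x\|\le C\epsilon,\qquad\langle0|f_x|0\rangle=0 .$$

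**Step 2: locating and correcting.** Next the decoder applies $D_k$, which splits off one ancilla at each site of levels $1,\dots,k$. Order these ancillas first by level and then by site. An ancilla is *excited* if it is orthogonal to $|0\rangle$.

For an ancilla $z$ of level $j$, put $Y_z=B(z^{(k-j)},8R)$. Conjugate the even algebra of the level-$j$ qudits in $B(z,6R)$ by $D_{k-j}^{Y_z}$, and let $\mathsf C_z$ be the unitary that Lemma 2 gives for this algebra. It acts within $Y_z$, on level-$k$ qudits, on ancillas of levels above $j$, and on its own fresh register.

Apply $\mathsf C_z$ controlled on the following condition: $z$ is excited, and no earlier ancilla attached to $Y_z$ is excited. Let $\mathsf C$ be the product of these controlled gates. Grouping them by level-$k$ site, and colouring those sites with $O(R^d)$ colours, gives $\mathsf C$ range $\operatorname{poly}(k)$.

Set $S=\mathsf CD_k$. No gate fires on a clean input, so $SV_k=1\otimes|0\rangle$ exactly. The effective noise at level $k$ is thus obtained by conjugating the generator with $S$. Put $A_x=[Sf_xS^\dagger|0\rangle]$. We claim that
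$$\|A_x\|\le\operatorname{poly}(k)\,\epsilon\Big(\beta_k(x)+\sum_{j=1}^k\beta_{j-1}(x)\,\beta_{k-j}(x^{(j)})+\text{tail}\Big).\tag{S4}$$

To prove this, split $D_kf_xD_k^\dagger|0\rangle$ according to the lowest level with an excited ancilla. If there is none, the component is $V_k^\dagger f_xV_k|0\rangle$, and $\mathsf C$ acts trivially on it. By (S1), it is within $C\epsilon(\beta_k(x)+\text{tail})$ of a map that acts trivially on the qudits.

Suppose the lowest excited level is $j$. Take the vacuum expectation of $D_jf_xD_j^\dagger$ over the ancillas below level $j$. By (S1), the result is an operator on the old environment alone, plus a remainder of norm at most $C\epsilon(\beta_{j-1}(x)+\text{tail})$. The first part excites no ancilla of level $j$. By Lemma 1(b), the remainder may be replaced by an even operator $e_j$ supported on $B(x^{(j)},3R)$, at a cost of $\text{tail}\cdot\epsilon$.

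Let $\Pi_z$ project onto $z$ being the first excited level-$j$ ancilla in this ball. Up to $\text{tail}\cdot\epsilon$, the component is
$$\sum_{z\in B(x^{(j)},3R)}D_{k-j}^{Y_z}\,\Pi_ze_j\,D_{k-j}^{Y_z\dagger}|0\rangle .$$
In the term indexed by $z$, all excited ancillas are attached to $Y_z$, and $z$ is the earliest. This remains true after $\mathsf C_z$ acts. Hence $\mathsf C_z$ is the only gate that fires. Lemma 2 bounds the contribution of this term by $4(\beta_{k-j}(x^{(j)})+\text{tail})\|e_j\|$, since $B(z,6R)\subseteq B(x^{(j)},9R)$. This proves (S4).

**Step 3: incoherent addition.** The unitary $S$ does not touch the old environment, and $\langle0|f_x|0\rangle=0$. On the range of $A_x$, that environment is therefore in its vacuum outside $B(x,R)$ and orthogonal to its vacuum inside. Consequently $A_x^\dagger A_{x'}=0$ when the two balls are disjoint. For each level-$k$ site $y$,
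$$\Big\|\sum_{x^{(k)}=y}A_x\Big\|^2\le(4R+1)^d\sum_{x^{(k)}=y}\|A_x\|^2\le\operatorname{poly}(k)\,\varrho^k\epsilon^2.\tag{S5}$$
The last inequality uses (S4), Cauchy–Schwarz in $j$, and
$$\sum_{x^{(k)}=y}\beta_{j-1}(x)^2\beta_{k-j}(x^{(j)})^2\le b^d\,\Lambda_{j-1}(9R)\,\Lambda_{k-j}(9R).$$

**Step 4: removing harmless terms.** By Lemma 1(b), the new generator is $\sum_yF_y$ plus a negligible interaction. Here $F_y$ is a truncation of $\sum_{x^{(k)}=y}Sf_xS^\dagger$ to a ball of radius $\operatorname{poly}(k)$.

Let $P_y$ project onto the vacuum of all auxiliary systems in that ball. Put $F_y^\circ=F_y-1\otimes\overline{\operatorname{tr}}F_y$, and write
$$F_y=1\otimes\overline{\operatorname{tr}}F_y+P_y^\perp F_y^\circ P_y^\perp+F_y'.$$
By (S5), $\|F'_y\|\le2\|F_y^\circ P_y\|\le\operatorname{poly}(k)\varrho^{k/2}\epsilon$.

Multiply the noise unitary on the left by the evolution generated by $-\sum_y1\otimes\overline{\operatorname{tr}}F_y$. This acts only on discarded systems. Multiply it on the right by the evolution generated by $-\sum_yP_y^\perp F_y^\circ P_y^\perp$. This fixes $1\otimes|0\rangle$. Neither factor changes the channel, and neither is applied by the decoder.

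By Lemma 1(a), the same channel is generated by $\sum_yF'_y$ plus a negligible interaction. This generator has length $\operatorname{poly}(k)$ and strength at most
$$\operatorname{poly}(k)\,\varrho^{k/2}\epsilon+C_k\epsilon^2.\tag{S6}$$

**Step 5: restoring the length.** Undo $k'=O(\log k)$ further layers without correction. By Lemma 1(c), this returns the length to $\ell_*$ and multiplies (S6) by $\operatorname{poly}(k)$. Put $K=k+k'$. For large $k$, the linear term is at most $\frac12\varrho_1^{K/2}\epsilon$. Choose $\epsilon_*$ so that the quadratic term obeys the same bound. ∎

### B. Proof of Theorem 4

*Initial noise.* The channel $\mathcal N_x$ has entanglement fidelity at least $1-p$. Its Stinespring isometry $v$ therefore satisfies $\|[v]\|^2\le\|[v]\|_2^2\le qp$. Rename the normalized vector $\overline{\operatorname{tr}}v$ as $|0\rangle$. Then $v=e^{-ig}(1\otimes|0\rangle)$ with $\|g\|\le C\sqrt p$, and choosing $g$ within each parity sector makes it even. Thus $\mathcal N$ is a $(C\sqrt p,\ell_*)$-noise.

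*Iteration.* Fix one $\varrho_1<1$, and take $p_*$ small enough for Lemma 3. After a bounded number of steps, the strength falls below the threshold for any smaller $\varrho_1>\varrho$, and we switch to that value. In this way $p_*$ does not depend on $\eta$.

Iterate while the lemma applies. A bounded number of layers remains, and we undo them using Lemma 1(c). The top level now suffers an $(\epsilon,O(1))$-noise with $\epsilon^2\le C_{\varrho_1}p\,\varrho_1^T$.

*The last rotation.* Let $G$ generate this noise, and let $u$ be generated by $H=\langle0|G|0\rangle$. Duhamel's formula and the orthogonality argument of Step 3, applied at each radius, give
$$\|N(1)|0\rangle-u\otimes|0\rangle\|\le\sup_\tau\|(G-H)|0\rangle\|\le C\sqrt m\,\epsilon=:\delta .$$

We can undo $u$ without computing it. Let $A$ be the unitary circuit that encodes, simulates the known noise, and runs the decoder built so far. By uniqueness of dilations, $\|A|0\rangle-u\otimes\phi\|\le2\delta$ for some unit vector $\phi$.

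Run $A$ on a dummy input to prepare $\phi$ approximately. Then apply $A^\dagger$ to the real output together with this register. The full isometry is within $6\delta$ of one acting as the identity on the data. The error is at most $36\delta^2\le C_{\varrho_1}pm\varrho_1^T$. Since $m\varrho^T=n(m/n)^{2\Delta/d}$, taking $\varrho_1$ close to $\varrho$ gives the bound.

*Cost.* Each step uses a bounded number of bounded-size gates per site, and the lattices shrink geometrically. The gates $\mathsf C_z$ come from a finite list fixed by the layer and by $\eta$. Only the counterterms must be found.

The computer can simulate the current effective channel $\mathcal N$. For $O$ on $B=B(x,2R)$, Duhamel's formula and (S2) give
$$\mathbb E_B\,\mathcal N^\dagger(O)=O+i\Big[\int_0^1\mathbb E_BH\,d\tau,\;O\Big]+O_k(\epsilon^2\|O\|).$$
Process tomography on $B$, with maximally mixed input elsewhere, therefore determines $\int\mathbb E_BH\,d\tau$ up to a scalar. It achieves (S3) with $O_k(\epsilon^{-2}\log n)$ runs. At every step, $1/\epsilon$ is polynomial in $n$ and $1/p$. ∎

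## S4. Lower Bounds for Scale-Invariant Networks

For a MERA, choose a constant $w$ at least two larger than the range of $U$. Undoing a layer maps $B(x,w)$ into $B(x^{(1)},w)$, and any radius $R$ shrinks to $w$ within $t_0=O(\log R)$ layers. In this section, $\beta_t(x)=\beta_t(B(x,w))$ and $\Lambda_t=\Lambda_t(w)$. Depolarizing noise of rate $p$ replaces each qudit by the maximally mixed state with probability $p$.

**Theorem 5.** *For every MERA, the limit $\varrho=\lim_t\Lambda_t^{1/t}=:b^{d-2\Delta}$ exists, and the layer has dimension at least $\Delta'$ for every $\Delta'<\Delta$. For $M$ above a constant, and depolarizing noise of rate $p>0$, every decoder has error at least*
$$c_p\min\Big\{1,\ \frac{m\,\Lambda_T}{\sum_{j<T}\Lambda_j}\Big\}.\tag{S7}$$
*If $\varrho<1$, this is $\Omega(\min\{1,m\varrho^T\})$. If $\varrho=1$, it is at least $e^{-o(T)}$. If $\varrho>1$, it exceeds a positive constant for infinitely many $T$.*

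### A. Three lemmas

**Lemma 4.** *Suppose an observable of the noise environment has means differing by $\mu\neq0$, and variances $v_0,v_1$, on two encoded inputs. Then every decoder has error at least $\mu^2/(32(v_0+v_1)+16\mu^2)$.*

*Proof.* Let $A$ dilate the whole process, with error $e$, and set $\phi_\sigma=\operatorname{tr}_{\rm data}(A\sigma)$. This vector is linear in $\sigma$, and $1-e\le\|\phi_\sigma\|^2\le1$. The parallelogram law gives $\|\phi_{\sigma_0}-\phi_{\sigma_1}\|\le2\sqrt e$.

If $\psi_i$ purifies $\sigma_i$, then $A\psi_i$ is within $\sqrt e$ of $\psi_i\otimes\phi_{\sigma_i}$. The two environment states therefore have purifications with $\|u_0-u_1\|\le4\sqrt e$. Centre the observable $O$ midway between its means. Then
$$\mu^2\le16e(\|Ou_0\|+\|Ou_1\|)^2\le32e(v_0+v_1+\mu^2/2).\qquad∎$$

**Lemma 5.** *If $\Phi$ is within $\beta$ of a state in $d_{\rm B}$, then for every input state $\sigma$ and Hermitian $O$,*
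$$\operatorname{Var}_\sigma(\Phi(O))\le16\beta^2\operatorname{Var}_{\sigma\circ\Phi}(O).$$

*Proof.* Put $\omega=\sigma\circ\Phi$, and assume $\omega(O)=0$. By the triangle inequality, $\Phi$ and $\omega$ have dilations with $\|v-v_0\|\le2\beta$. Let $\psi$ purify $\sigma$. For any unit vector $\phi$,
$$\langle\phi,\Phi(O)\psi\rangle=\langle(v-v_0)\phi,Ov\psi\rangle+\langle Ov_0\phi,(v-v_0)\psi\rangle .$$
Both $\|Ov\psi\|^2$ and $\|Ov_0\phi\|^2$ equal $\omega(O^2)$. ∎

Now let $\Phi=\Phi_{t,B(x,w)}$ and $\omega=\overline{\operatorname{tr}}\circ\Phi$. Fix a basis $P_a$ of traceless Hermitian operators on $B(x^{(t)},w)$, orthonormal for $\overline{\operatorname{tr}}$. Define the Fisher informations
$$I_{t,a}(x)=\sup_{O=O^\dagger}\frac{\big(\overline{\operatorname{tr}}\,P_a\Phi(O)\big)^2}{\operatorname{Var}_\omega(O)},$$
with $0/0=0$. Lemma 5 gives $I_{t,a}(x)\le16\beta_t(x)^2$. By the Riesz theorem, there are Hermitian operators $L_a$ with
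$$\overline{\operatorname{tr}}\,P_a\Phi(O)=\tfrac12\omega(L_aO+OL_a),\qquad\omega(L_a)=0,\qquad\omega(L_a^2)=I_{t,a}(x).\tag{S8}$$

**Lemma 6.** *We have $\beta_t(x)^2\le C\sum_aI_{t,a}(x)$.*

*Proof.* Let $\chi,\chi_0$ be the Choi states of $\Phi,\omega$, and put $L=\sum_aL_a\otimes P_a^{\mathsf T}$. By (S8), $\chi(E)-\chi_0(E)=\operatorname{Re}\chi_0(LE)$ for $E\ge0$. Cauchy–Schwarz gives
$$(\chi(E)-\chi_0(E))^2\le\chi_0(E)\,\chi_0(LEL).$$
For any measurement, the squared Hellinger distance between the outcome distributions is thus at most $\chi_0(L^2)=\sum_aI_{t,a}(x)$.

Fidelity is attained by a measurement [26], so Uhlmann's theorem gives purifications within this squared distance. They correspond to Stinespring isometries. Passing to the squared operator norm costs at most the input dimension, which is a constant. ∎

### B. Proof of Theorem 5

*The exponent.* Lemma 5 gives $I_{s+t,a}(x)\le16\beta_s(x)^2I_{t,a}(x^{(s)})$. With Lemma 6, this yields $\Lambda_{s+t}\le C\Lambda_s\Lambda_t$. By Fekete's lemma, $\varrho$ exists and $\Lambda_t\ge\varrho^t/C$.

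Data processing gives $\Lambda_t(R)\le b^{dt_0}\Lambda_{t-t_0}$ for $t\ge t_0$. For smaller $t$ we have $\Lambda_t(R)\le4b^{dt_0}$. This proves the statement about dimension.

*Two inputs.* Choose $cm$ top-level sites $y$ with disjoint balls $B(y,w)$. By Lemma 6 and periodicity, there is one index $a$ with $\sum_{x^{(T)}=y}I_{T,a}(x)\ge c\Lambda_T$ for every $y$. Let $\sigma_0$ be maximally mixed, and let
$$\sigma_1\propto\prod_y\big(1+P_a^{(y)}/\|P_a\|\big).$$

Let $x$ range over the descendants of the chosen sites. Write $I_x=I_{T,a}(x)$, let $L_x$ be the operator from (S8), and put $I=\sum_xI_x\ge cm\Lambda_T$. The mean of $L_x$ is $0$ on the first input and $I_x/\|P_a\|$ on the second. Its second moment is at most $2I_x$ on both.

*What the environment sees.* The environment holds the random set $\mathcal S$ of replaced qudits. It can measure
$$O=p^{-(2w+1)^d}\sum_x\mathbf 1[B(x,w)\subseteq\mathcal S]\,L_x ,$$
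whose means differ by $I/\|P_a\|$. Pairs $x,x'$ with overlapping balls contribute at most $C_pI$ to the variance. Every other pair contributes $\operatorname{Cov}(L_x,L_{x'})$.

For such a pair, let $j$ be the last level up to which the two ancestral balls stay disjoint. The product $L_xL_{x'}$ factorizes under conjugation by $V_j$. If $j=T$, the covariance vanishes, because the chosen balls are independent. If $j<T$, the sites $x^{(j)},x'^{(j)}$ are at bounded distance, and Lemma 5 gives
$$|\operatorname{Cov}(L_x,L_{x'})|\le32\,\beta_j(x)\beta_j(x')\sqrt{I_xI_{x'}} .$$
The pairs with a given $j$ therefore contribute at most
$$C\sum_z\Big(\sum_{x^{(j)}=z}\beta_j(x)\sqrt{I_x}\Big)^2\le C\Lambda_jI .$$
The total variance is at most $C_pI\sum_{j<T}\Lambda_j$. Lemma 4 now gives (S7).

*The three cases.* If $\varrho<1$, the denominator in (S7) is bounded. If $\varrho=1$, it is subexponential, while $\Lambda_T\ge1/C$. Finally, if $\Lambda_T/\sum_{j<T}\Lambda_j\to0$, the partial sums grow subexponentially, which is impossible when $\varrho>1$. ∎

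**Remark.** Suppose the states $\omega$ above have eigenvalues bounded below, uniformly in $t$ and $x$. Then $\beta_t(x)$ is comparable to the norm of $\Phi$ on operators modulo scalars. In that case $\varrho$ is the spectral radius of the finite matrix $\sum_s\mathsf A_s\otimes\overline{\mathsf A_s}$, where the $\mathsf A_s$ are the $b^d$ one-layer ascending maps on this quotient.

## S5. Critical Spin Chains

Dephasing of rate $p$ measures each qubit in the $Z$ basis with probability $p$ and forgets the outcome.

**Theorem 6.** *Fix $\nu$. Let $n$ be a power of two, and let $\pi/n\le\kappa\le1$. Consider known product noise whose factors are within $p\le p_*(\nu)$ of the identity in diamond norm. Assume either that its Kraus operators commute with $Z$, or that $\nu\ge\nu_0$, an absolute constant. Then for each $\eta>0$, the code $\mathcal C_\kappa$ has a decoder with error at most $C_{\nu,\eta}\,pn\kappa^{2-\eta}$, which can be found and run in quantum time $\operatorname{poly}(n,1/p)$. Under dephasing or depolarizing noise of any rate $p$, every decoder has error at least $c_\nu\min\{1,pn\kappa^2\}$.*

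### A. An exact layer

Group the qubits into $n$ sites of $\nu$ qubits each. The Jordan–Wigner transformation turns $H_\nu$ into $\nu$ copies of
$$i\sum_x(a_xa'_x+a'_xa_{x+1})=i\sum_uc_uc_{u+1},\qquad c_{2x}=a_x,\quad c_{2x+1}=a'_x .$$
In the sector of total parity $Q=\pm1$, the boundary condition is $c_{u+2n}=-Qc_u$. We make each construction on the full Fock space with a fixed boundary condition, and then restrict to the matching sector. Species labels are suppressed.

Write $a(g)=\sum_xg_xa_x$, and similarly for $a'$ and $c$. Let $s$ be the Fourier multiplier $s(\xi)=e^{i\xi/2}$ for $0<\xi<2\pi$, extended periodically. Commuting with the Hamiltonian shows that the quasiparticle annihilators are $a(g)+a'(sg)$. Equivalently, they are the $c(f)$ with $\hat f$ supported in $(0,\pi)$.

Take a Meyer filter $\mu_0$ of Gevrey class $2$. This is an even, nonnegative, $2\pi$-periodic function with $\mu_0(\xi)^2+\mu_0(\xi+\pi)^2=1$. It equals $1$ for $|\xi|\le\pi/3$ and $0$ for $2\pi/3\le|\xi|\le\pi$. For $|\xi|\le\pi$, set
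$$\mu_1=e^{-i\xi}\mu_0(\xi+\pi),\qquad\mu_0'=e^{-i\xi/2}\mu_0,\qquad\mu_1'=-is\mu_1 .$$
Each phase jump is multiplied by a function that vanishes near it, so all four filters are Gevrey.

Define real maps from coarse to fine sequences by $\widehat{\mathsf F_ig}(\xi)=\sqrt2\mu_i(\xi)\hat g(2\xi)$, and define $\mathsf F'_i$ likewise. Direct substitution gives
$$s\mathsf F_0=\mathsf F_0's,\qquad s\mathsf F_1=i\mathsf F'_1.\tag{S9}$$

Consider the matrix with rows $(\mu_0,\mu_1)(\xi)$ and $(\mu_0,\mu_1)(\xi+\pi)$. It is unitary with determinant $-e^{-i\xi}$. So is its primed version, and so is the version for the filters $(1,e^{-i\xi})/\sqrt2$, which place two sequences on the even and odd sites.

Relative to that placement, $(\mathsf F_0,\mathsf F_1)$ and $(\mathsf F'_0,\mathsf F'_1)$ are thus orthogonal maps with symbols in $SU(2)$. The symbols have nonnegative trace, because $\operatorname{Re}\mu_0\ge0$ and $\operatorname{Re}\mu_0'\ge0$. Their principal logarithms are therefore Gevrey. They give real antisymmetric kernels that decay as $e^{-c|x-x'|^{1/2}}$.

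Let $U$ be generated by the corresponding quadratic Hamiltonian. Each bilinear is an even Pauli string on the interval between its endpoints. Hence $U$ defines a layer with $b=2$ and $\gamma=1/2$, in which the odd sites start in $|0\rangle$.

For parity-preserving noise, take $\Theta=\prod Z$ on a site. Let $J$ apply a CNOT from each ancilla qubit to the matching retained qubit, which does not change $W$. For general noise, take $\Theta=1$.

An ancilla in $|0\rangle$ is annihilated by $a+ia'$. By (S9) and a dimension count, the range of $V_t$ is the common kernel of the annihilators $a(g)+a'(sg)$ with $g\perp\operatorname{ran}\mathsf F_0^t$.

Call the modes in $\operatorname{ran}\mathsf F_0^t\oplus\operatorname{ran}\mathsf F_0'^{\,t}$ *retained*, and those in the orthogonal complement *frozen*. By the support properties of $\mu_0$, the retained modes include all momenta $|\xi|\le\frac{2\pi}32^{-t}$ and involve none above $\frac{4\pi}32^{-t}$. In particular, $\mathcal C_\kappa\subseteq\operatorname{ran}V_T$ for some $T$ with $m/n=2^{-T}\le\kappa$.

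### B. The dimension of the layer

**Lemma 7 (Even operators).** *With $\Theta=\prod Z$, an interval $X$ of $\ell$ sites has $\beta_t(X)\le C\ell^42^{-t}$.*

*Proof.* We may assume that $\ell^42^{-t}$ is small. For a complex test function $f$ on $X$, let $\mathsf Af$ be its retained part, in coarse coordinates. Let $\Sigma(f)=\langle c(f)^\dagger c(f)\rangle$ when the retained modes are maximally mixed.

We first work on the infinite line. By (S9), the splitting into retained and frozen modes commutes with the splitting into creators and annihilators. Hence
$$\Sigma(f)\ge\int_{-\pi}^0|\hat f|^2\frac{d\theta}{2\pi},\qquad\|\mathsf Af\|^2\le\int_{\operatorname{dist}(\theta,\pi\mathbb Z)\le\delta}|\hat f|^2\frac{d\theta}{2\pi},\qquad\delta=\tfrac{2\pi}32^{-t}.$$

The function $g=|\hat f|^2$ is a trigonometric polynomial of degree less than $2\ell$. Videnskii's inequality [27, §5.1] gives $\sup|g'|\le C\ell^2\sup g$ on the arc $[-\pi-\delta,\delta]$. Thus $g$ exceeds half its maximum over that arc on a subarc of length $c/\ell^2\gg\delta$. It follows that $\|\mathsf Af\|^2\le C\ell^22^{-t}\Sigma(f)$.

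The form $\Sigma$ is strictly positive, and the forms on finite rings converge to those on the line. On all large rings, therefore,
$$\mathsf A^\dagger\mathsf A\le\zeta^2\Sigma,\qquad\zeta^2=C\ell^22^{-t}.\tag{S10}$$

For a real map $\mathsf B$ with $\mathsf B^\dagger\mathsf B\le\Sigma$, define a unital completely positive map $\Phi_{\mathsf B}$ on even operators as follows. Substitute $c(f)\mapsto c(\mathsf Bf)+c_{\rm bath}(f)$, and average in the quasi-free bath state with two-point form $\Sigma-\mathsf B^\dagger\mathsf B$. This state exists because the form is nonnegative [28]. The actual map is $\Phi_{\mathsf A}$, and (S10) shows that $\Phi_{\mathsf A/\zeta}$ also exists.

By Wick's theorem, $\Phi_{\mathsf B}$ sends a monomial to a sum of antisymmetrized products of the $c(\mathsf Bf)$. The coefficients depend only on the antisymmetric part of $\Sigma$. Therefore
$$\Phi_{\mathsf A}=\Gamma_\zeta\circ\Phi_{\mathsf A/\zeta},$$
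where $\Gamma_\zeta$ multiplies monomials of degree $j$ by $\zeta^j$. It acts on the $r\le2\nu\ell$ Majorana operators that span $\operatorname{ran}\mathsf A$.

On even operators, $\Gamma_\zeta$ is an average over sign flips $c_i\mapsto\varsigma_ic_i$. Its density relative to the uniform distribution is
$$\varphi(\varsigma)=\tfrac12\Big(\prod_i(1+\zeta\varsigma_i)+\prod_i(1-\zeta\varsigma_i)\Big),\qquad|\varphi-1|\le r^2\zeta^2 .$$
The uniform average is a constant map. Dilating both averages with a register that holds $\varsigma$ bounds their Bures distance by $\max|\sqrt\varphi-1|\le C\ell^42^{-t}$.

The constant map is the quasi-free state with form $\Sigma$. As $M\to\infty$ it has the same limit for both boundary conditions, so one state serves for both sectors. ∎

**Lemma 8 (All operators).** *For $\nu\ge\nu_0$, the bound of Lemma 7 also holds with $\Theta=1$.*

*Proof.* We show that odd operators have very small matrix elements between code states. Again assume that $\ell^42^{-t}$ is small, and choose coordinates with $X\subseteq[-\ell,\ell]$.

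For each integer $j$ with $\log_2\ell\le j\le t/2$, let $g_j^-$ and $g_j^+$ be the normalized indicators of $[-2^{j+1},-2^j)$ and $(2^j,2^{j+1}]$. Let $h=t/2-\log_2\ell+O(1)$ be the number of these scales. For each species, set
$$B_j=-i\,a(g_j^-)\,a'(g_j^+).$$
These $\nu h$ operators are commuting Hermitian involutions. Their Jordan–Wigner strings cover $X$, so each anticommutes with every odd operator $O$ on $X$. Let $P$ project onto their sum being positive. Then $POP=0$, and so
$$\|V_t^\dagger OV_t\|\le2\|(1-P)V_t\|\,\|O\|.\tag{S11}$$
This remains true if $O$ also acts on an auxiliary system.

In the ground state on the line, $\langle-ia_xa'_{x'}\rangle=2/(\pi(2(x'-x)+1))$. Hence $\langle B_j\rangle\ge1/15$ on all large rings.

For one species, put $K=\prod_j(1-\lambda B_j)$ with $\lambda>0$ small. Wick's theorem gives $\langle K\rangle^2=\det(1+\lambda\Gamma)$. Here $\Gamma$ is a real $2h\times2h$ contraction with $\operatorname{tr}\Gamma=-2\sum_j\langle B_j\rangle$. Therefore
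$$\langle K\rangle\le e^{-\lambda h/15+\lambda^2h}.$$

Each $g_j^\pm$ has a retained part of norm at most $C2^{(j-t)/2}\le C2^{-t/4}$. Deleting these parts changes $K$ by at most $Ch(1+\lambda)^h2^{-t/4}$, and the resulting operator compresses to a scalar on the code. A ground state lies in the code, so
$$\|V_t^\dagger KV_t\|\le e^{-\lambda h/15+\lambda^2h}+Ch(1+\lambda)^h2^{-t/4}.$$

The compression factorizes over species, and $1-P\le(1-\lambda^2)^{-\nu h/2}\prod_{\rm species}K$. Fix a small absolute $\lambda$. Then $\|(1-P)V_t\|^2\le(Ce^{-ch})^\nu$, with $C$ and $c$ absolute. For $\nu\ge\nu_0$, this is at most $C_\nu2^{-8h}\le C_\nu\ell^82^{-4t}$.

By (S11) and (S1), discarding the odd part of the argument moves $\Phi_{t,X}$ by at most $C\ell^22^{-t}$ in $d_{\rm B}$. Lemma 7 controls the even part. ∎

### C. Proof of Theorem 6

Lemmas 7 and 8 give $\Lambda_t(R)\le CR^82^{-t}$, so the layer has dimension at least $1$. Apply Theorem 4 with $d=1$ and $m/n\le\kappa$, and re-encode the output if desired. In each parity sector the layer is a fermionic Gaussian unitary, so it has an efficiently computable circuit of polynomial size. This proves the upper bound.

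For the lower bound, work in the sector $Q=1$, where the ground state is a product over momentum pairs $\pm\xi$. Leave the pairs with $|\xi|>\kappa$ unchanged, and make the remaining Jordan–Wigner modes either all empty or all full. Both states lie in $\mathcal C_\kappa$.

The means of $\sum_iZ_i$ in these two states differ by $\Omega(\kappa n)$, and its variance is $O(n)$ in each. Under either noise, the environment can measure $p^{-1}\sum_{i\in\mathcal S}Z_i$, where $\mathcal S$ is the set of affected qubits. This observable has the same means and variance $O(n/p)$. Lemma 4 gives error $\Omega(\min\{1,pn\kappa^2\})$. ∎
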